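\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rt}{\mathsf{R}}
\newcommand{\Clin}{\mathsf{C}_{\mathrm{lin}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\allowdisplaybreaks

\begin{document}
\title{The Linear Capacity of Multi-Message Pliable Private Information
Retrieval from Sufficiently Many Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-message pliable private information retrieval (M-PPIR), a dataset
divided into $\Gamma$ classes is replicated in $n$ noncolluding databases. A
user wants any $\lambda$ messages from each of $\eta$ classes and must hide
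these classes from every database. Obead and Kliewer gave upper and lower
bounds on the capacity, which leave a gap when $\Gamma>2\eta$ and
$\eta\nmid\Gamma$. The same gap is open in classical multi-message PIR. For
every such pair $(\Gamma,\eta)$, we determine the exact capacity of
\emph{linear} protocols once $n$ exceeds a threshold that depends only on
$\Gamma$. For large $n$ it lies strictly between the two known bounds. The
converse rests on a shadow inequality for subspaces and on a stability theorem
for that inequality. The matching scheme works for all $n\ge2$, and an example
shows that it is not always optimal for small $n$. The capacity of nonlinear
protocols remains open.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user download a message from
replicated databases without telling any of them which message she wants
\cite{Chor}. Sun and Jafar found its capacity \cite{SJ}. Banawan and Ulukus
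\cite{BU} introduced multi-message PIR (M-PIR), in which several messages are
retrieved at once. Obead and Kliewer \cite{OK} proposed a pliable version,
M-PPIR. There the messages are grouped into $\Gamma$ classes, the user accepts
any $\lambda$ messages from each of $\eta$ desired classes, and only the
classes are kept private. M-PIR is the case of one message per class.

The main result of \cite{OK}, Theorem~2 there, carries the bounds of \cite{BU}
over to M-PPIR. It gives the capacity when $\Gamma\le2\eta$ or
$\eta\mid\Gamma$. In all other cases it gives a lower bound $\underline\Rt$
and an upper bound $\overline\Rt$. This paper is about those cases.

\begin{example}\label{ex:intro}
Let $\Gamma=8$ and $\eta=3$. As $n$ grows, the bounds of \cite{OK} satisfy
\[
\underline\Rt\le1-\frac1n+\frac{1}{28n^2}+O(n^{-3}),\qquad
\overline\Rt=1-\frac1n+\frac{1}{3n^2}+O(n^{-3}).
\]
We prove that, for all sufficiently large $n$, the best rate of a linear
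protocol is exactly
\[
\frac{10n^3+16n^2+n}{10n^3+26n^2+26n+10}=1-\frac1n+\frac1{10n^2}+O(n^{-3}).
\]
\end{example}

Later work on the pliable problem has treated a single database with side
information \cite{OLR,RRR}. For M-PIR, Wang, Heidarzadeh, and Sprintson
improved on the rate of \cite{BU} for some parameters \cite{WHS1,WHS2}. Schemes
made of sums of message symbols were then optimized by linear and integer
programming \cite{HWS,IH}. All of these schemes are linear, and they apply to
M-PPIR through the reduction in \cite{OK}. Characterizing the linear capacity
is the stated goal of \cite{WHS1}. The upper bound used in
\cite{WHS1,WHS2,IH} for M-PIR is still that of \cite{BU}, and \cite{IH} lists
the optimality of both sides as open.

\subsection{Main Contributions}
\begin{itemize}
\item For all $\Gamma>2\eta$ and all $n\ge n_0(\Gamma)$, we determine the
linear capacity of M-PPIR, and hence of M-PIR (Theorem~\ref{thm:main}). The
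result holds over every finite field. No symmetry or bound on the message
length is assumed.

\item The converse uses two new facts about subspaces of a direct sum.
Lemma~\ref{lem:shadow} is an inequality modeled on Katona's shadow theorem for
intersecting set families \cite{Katona}. Lemma~\ref{lem:stable} says that a
subspace which nearly attains it behaves like a collection of independent sums
of message symbols.

\item The matching scheme adds an exterior power of a Reed--Solomon code to
the sums of \cite{SJ,BU}. If $\eta\nmid\Gamma$ and $n$ is large, it beats the
schemes of \cite{OK,BU,WHS1,WHS2,IH} (Corollary~\ref{cor:compare}), so it also
raises the lower bound on the unrestricted capacity. Exterior powers of vectors
in general position are a classical tool of Lov\'asz \cite{Lovasz}, and a
related structure underlies determinant codes \cite{EM}.
\end{itemize}

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:main} states
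the theorem and proves its converse and achievability parts.
Section~\ref{sec:conclusion} lists what remains open. The lemmas are proved in
the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[a]=\{1,\dots,a\}$, $X+a=X\cup\{a\}$, and $X-b=X\setminus\{b\}$.
A $u$-set is a subset of $[\Gamma]$ of size $u$. Entropy is denoted by
$\mathsf H$. Throughout, $n\ge2$, $\Gamma>2\eta$, and
\[
m=\Gamma-\eta=k\eta+r\quad(k\ge1,\ 0\le r<\eta),\qquad h=m-\eta+1 .
\]
For a finitely supported sequence $x=(x_1,x_2,\dots)$ we put $x_0=0$ and
\[
P_x(u)=\sum_{i\ge1}\binom ui x_i,\qquad
\Psi_i(x)=\sum_{l=0}^{i}\binom ml\sum_{t=0}^{\eta}\binom\eta t x_{l+t}.
\]
If every $l$-set has weight $x_l$, then $P_x(u)$ is the total weight of the
subsets of a $u$-set. Likewise, $\Psi_i(x)$ is the total weight of the sets
that meet a given $m$-set in at most $i$ elements.

\subsection{System Model}
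Each of $n$ noncolluding databases stores the same messages. They are
independent and uniform on $\F_p^{L}$, where $\F_p$ is any finite field. The
messages are partitioned into $\Gamma$ classes, each of size at least $\lambda$.

\subsection{Problem Statement}
The user has an $\eta$-set $\Omega$ of desired classes. She draws queries
$Q^\Omega_1,\dots,Q^\Omega_n$ independently of the messages. Database $j$
returns an answer $A_j^\Omega$, which is a function of $Q_j^\Omega$ and the
messages. We require the following.
\begin{itemize}
\item \emph{Privacy:} for each $j$, the distribution of $Q_j^\Omega$ does not
depend on $\Omega$.
\item \emph{Correctness:} the queries and answers determine $\lambda$ messages
of each class in $\Omega$. Which messages these are may depend on the queries.
\end{itemize}
A protocol is \emph{linear} if, for every value of a query, the answer is an
$\F_p$-linear function of the messages. An answer may involve any number of
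messages from a class.

\subsection{Performance Metric}
\begin{definition}
The rate of a protocol is $\Rt=\eta\lambda L/\mathsf D$, where
$\mathsf D=\sum_j\mathsf H(A^\Omega_j\mid Q^\Omega_j)$ in $p$-ary units. The
linear capacity $\Clin$ is the supremum of $\Rt$ over all $L$ and all linear
protocols.
\end{definition}
In \cite{OK} the download is $\sum_j\mathsf H(A_j^\Omega)$. This lies between
$\mathsf D$ and the total length of fixed-length answers. Our converse bounds
$\mathsf D$ and our scheme is charged for its length, so
Theorem~\ref{thm:main} holds under either definition.

\section{Linear Multi-Message Pliable Private Information Retrieval}
\label{sec:main}

Define $x^*$ by $x^*_h=1$, by $x^*_i=0$ for $i>h$, and by
\begin{equation}\label{eq:rec}
(n-1)x^*_i=\sum_{t=1}^{\eta}\binom\eta t x^*_{i+t},\qquad 1\le i<h .
\end{equation}
This is the recurrence of \cite{BU}, started at index $h$ instead of $\Gamma$.

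\begin{theorem}\label{thm:main}
Let $\Gamma>2\eta$, and put
\[
\rho=\frac{P_{x^*}(\eta)}{P_{x^*}(\Gamma-\eta)},\qquad
\Rt^*=1-\frac1{n+\rho}.
\]
\begin{enumerate}
\item For every $n\ge2$, a linear M-PPIR protocol achieves the rate $\Rt^*$.
\item There is an $n_0$, depending only on $\Gamma$, such that $\Clin=\Rt^*$
for all $n\ge n_0$.
\end{enumerate}
Both parts hold for every finite field, every $\lambda$, and all class sizes
of at least $\lambda$.
\end{theorem}

For comparison, the upper bound of \cite[Thm.~2]{OK} is
\[
\overline\Rt=\Bigl[\frac{1-n^{-(k+1)}}{1-1/n}+\frac r\eta\,n^{-(k+1)}\Bigr]^{-1}.
\]
Say that a linear protocol is of \emph{sum type} if no message symbol occurs
in two answer symbols of the same database. The schemes of \cite{OK,BU} that
attain $\underline\Rt$ are of sum type, and so are those of
\cite{WHS1,WHS2,IH}.

\begin{corollary}\label{cor:compare}
Fix $\Gamma>2\eta$ with $r\ge1$, and let
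$g(a)=1-\frac1n+\binom{\eta-1}{r}\binom ar^{-1}n^{-(k+1)}$. As $n\to\infty$,
up to errors $O(n^{-(k+2)})$, we have $\overline\Rt=g(\eta)$ and
$\Clin=g(\Gamma-\eta)$, while every protocol of sum type has rate at most
$g(\Gamma)$. In particular, $\underline\Rt<\Clin<\overline\Rt$ for all
sufficiently large $n$.
\end{corollary}

\begin{remark}\label{rem:small}
Part~2 of Theorem~\ref{thm:main} is false without a restriction on $n$. For
$(\Gamma,\eta,n)=(11,3,2)$ we get $\Rt^*=4159/7663$, which is slightly less
than $\underline\Rt=246244/453707$. The threshold $n_0$ given by our proof is
large, and we do not estimate it.
\end{remark}

By Vandermonde's identity and \eqref{eq:rec},
$P_{x^*}(u+\eta)=nP_{x^*}(u)+P_{x^*}(\eta)$ for $0\le u<h$. Iterating gives
the first identity below, and the second follows directly from \eqref{eq:rec}:
\begin{equation}\label{eq:star}
P_{x^*}(k\eta)=\frac{n^k-1}{n-1}P_{x^*}(\eta),\qquad
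n\sum_{l=1}^i\binom ml x^*_l=\Psi_i(x^*)-P_{x^*}(\eta)\quad(1\le i<h).
\end{equation}

We now state the three lemmas that the converse needs. Let $V$ be a space of
linear forms in the message symbols. For $S\subseteq[\Gamma]$, let $V^S$
consist of the forms in $V$ that involve only classes in $S$. Thus
$V^S\cap V^{S'}=V^{S\cap S'}$ and $V^\emptyset=0$. Given an $\eta$-set
$\Omega$ with complement $B$, define, for nonempty $G\subseteq B$ and
$0\le i<h$,
\begin{equation}\label{eq:defs}
K_G=\sum_{\substack{S\subseteq B,\ |S|<h\\ S\not\supseteq G}}V^{\Omega\cup S},
\qquad
\Phi_i=\bigcap_{G\subseteq B,\ |G|=i+1}K_G,\qquad N_i=V^B\cap\Phi_i ,
\end{equation}
and put $N_h=V^B$. The space $K_G$ grows with $G$, and the forms in
$K_{\{c\}}$ do not involve class $c$. Hence
$0=N_0\subseteq N_1\subseteq\dots\subseteq N_h$. For an answer of sum type,
$\Phi_i$ is spanned by the sums that involve at most $i$ undesired classes.

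Taking means over uniformly chosen sets, we define
\begin{itemize}
\item $d_u$, the mean of $\dim V^S$ over the $u$-sets $S$;
\item $y_i$ and $\phi_i$, the means of $\dim N_i$ and $\dim\Phi_i$ over
$\Omega$;
\item $x_i=(y_i-y_{i-1})/\binom mi$ for $i\in[h]$, and $x_i=0$ for $i>h$;
\item $\eps_u=P_x(u)-d_u$ and $\eps=\eps_{m-1}$. Note that $\eps_m=0$.
\end{itemize}
For a linear protocol, let $V_j$ be the span of the forms returned by database
$j$. We use the same symbols for the expectations of these numbers when
$V=V_j$ and $j$ is uniform on $[n]$. By privacy they do not depend on the
demand. Also, $\mathsf D=nd_\Gamma$.

\begin{lemma}\label{lem:protocol}
For every linear protocol there is a $\sigma\ge0$ such that
$\tau=d_\eta-\sigma$ satisfies
\begin{align}
\Rt&\le1-\frac1n+\frac{\tau}{nd_\Gamma},\label{eq:rate}\\
d_{u+\eta}&\ge nd_u+\tau &&(0\le u\le m),\label{eq:chain}\\
ny_i&\le\phi_i-\tau+4^\Gamma\sigma &&(1\le i<h).\label{eq:host}
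\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:protocol}. Inequalities \eqref{eq:rate} and
\eqref{eq:chain} are linear counterparts of the recursion in \cite{SJ,BU}.

\begin{lemma}\label{lem:shadow}
Let $\eta\ge2$. For every $V$ and every $u$ with $h<u\le m$, we have
$u\,\eps_{u-1}\ge(u-h)\,\eps_u$. In particular, $\eps\ge0$.
\end{lemma}
The proof is in Appendix~\ref{app:shadow}.

\begin{lemma}\label{lem:stable}
Let $\eta\ge2$. There is a constant $C$, depending only on $\Gamma$, such that
$\phi_i\le\Psi_i(x)+C\eps$ for every $V$ and all $1\le i<h$.
\end{lemma}
The proof is in Appendix~\ref{app:stable}. The inequalities of
Lemmas~\ref{lem:shadow} and~\ref{lem:stable} are linear, so they also hold for
the expected values attached to a protocol.

\subsection{Converse proof of Theorem~\ref{thm:main}}

\begin{proof}
Consider a linear protocol. It is enough to show that
\begin{equation}\label{eq:goal}
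\tau\le\rho\,d_m .
\end{equation}
Indeed, \eqref{eq:chain} with $u=m$ then gives $\rho d_\Gamma\ge(n+\rho)\tau$,
and \eqref{eq:rate} gives $\Rt\le\Rt^*$.

Rescale $x^*$ so that $P_{x^*}(m)=d_m$. Put $\tau^*=P_{x^*}(\eta)=\rho d_m$
and $y_i^*=\sum_{l=1}^i\binom ml x_l^*$. Starting from $d_\eta=\tau+\sigma$
and applying \eqref{eq:chain} $k-1$ times, we obtain
\begin{equation}\label{eq:iter}
d_{k\eta}\ge\frac{n^k-1}{n-1}\,\tau+\sigma .
\end{equation}
If $r=0$, then \eqref{eq:goal} follows from \eqref{eq:iter} and
\eqref{eq:star}. So let $r\ge1$. Then $\eta\ge2$ and $h\le k\eta<m$. Suppose,
for a contradiction, that $\tau>\tau^*$.

Lemma~\ref{lem:shadow} gives
$\eps_{k\eta}\ge\binom{k\eta}{h}\binom{m-1}{h}^{-1}\eps\ge2^{-\Gamma}\eps$.
Together with \eqref{eq:iter} and \eqref{eq:star}, this yields
\begin{equation}\label{eq:gain}
P_x(k\eta)-P_{x^*}(k\eta)>\sigma+2^{-\Gamma}\eps .
\end{equation}
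Let $\Delta_i=y_i-y_i^*$, so that $\Delta_0=\Delta_h=0$ and
$\binom mi(x_i-x_i^*)=\Delta_i-\Delta_{i-1}$. Write $\Delta$ for the column
vector $(\Delta_1,\dots,\Delta_{h-1})$. Summation by parts shows that the left
side of \eqref{eq:gain} is $w\Delta$, where the row vector $w$ has entries
\[
w_i=\frac{\binom{k\eta}{i}}{\binom mi}
-\frac{\binom{k\eta}{i+1}}{\binom m{i+1}}\in(0,1).
\]
Likewise $\Psi_i(x)-\Psi_i(x^*)=(M\Delta)_i$ for a square matrix $M$. Both $w$
and $M$ depend only on $\Gamma$ and $\eta$.

Now combine \eqref{eq:host} with Lemma~\ref{lem:stable}, subtract the second
identity in \eqref{eq:star}, and use $\t au>\tau^*$. Entry by entry,
\begin{equation}\label{eq:vec}
\Bigl(\mathrm{Id}-\frac Mn\Bigr)\Delta\le\frac{C\eps+4^\Gamma\sigma}{n}.
\end{equation}
For $n$ large in terms of $\Gamma$, the row vector $w(\mathrm{Id}-M/n)^{-1}$
exists and has all its entries in $(0,1)$. Multiplying \eqref{eq:vec} by this
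vector gives $w\Delta\le h(C\eps+4^\Gamma\sigma)/n$. Once
$n\ge h\max\{2^\Gamma C,4^\Gamma\}$ as well, this contradicts \eqref{eq:gain}.
\end{proof}

\subsection{Achievability of Theorem~\ref{thm:main}}

Rescale $x^*$ so that its entries are integers divisible by $\eta$. Let
$q=p^e$, where $e$ is a large multiple of $\lambda$. Choose
$v_1,\dots,v_\Gamma\in\F_q^m$ such that any $m$ of them form a basis, for
example the columns of a Vandermonde matrix. Every answer will be a vector in
a space $\cA$, and class $\gamma$ will contribute through a subspace
$\cA_\gamma$. Both are direct sums of two parts.
\begin{itemize}
\item The first part of $\cA$ has $x_i^*$ basis vectors labeled $S$ for every
$i$-set $S$, $i\in[h]$. The first part of $\cA_\gamma$ is spanned by the basis
vectors whose label contains $\gamma$.
\item The second part of $\cA$ consists of $(n-1)x_h^*$ copies of
$\bigwedge^h\F_q^m$. The second part of $\cA_\gamma$ consists of
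$v_\gamma\wedge\bigwedge^{h-1}\F_q^m$ in each copy.
\end{itemize}
Write $\cA_S=\sum_{\gamma\in S}\cA_\gamma$. Modulo $\cA_S$, each exterior power
becomes $\bigwedge^h(\F_q^m/\langle v_\gamma:\gamma\in S\rangle)$. Hence
$f_u=\dim\cA_S$ depends only on $u=|S|$, and by submodularity it is concave in
$u$. Since $h>m-\eta$, the whole second part lies in $\cA_\Omega$ for every
$\eta$-set $\Omega$.

Fix $\Omega$, with complement $B$. The space $\cA_B$ has a basis labeled by
nonempty subsets of $B$. From the first part, take the vectors whose label $S$
meets $B$ and relabel them $S\cap B$. From each exterior power, take
$\bigwedge_{\gamma\in G}v_\gamma$ with label $G$, for every $h$-set
$G\subseteq B$. For $\gamma\in B$, the space $\cA_\gamma$ is spanned by the
basis vectors whose label contains $\gamma$.

Each label of size $i$ occurs exactly $nx_i^*$ times. For $i<h$ this is
\eqref{eq:rec}, and for $i=h$ it follows from the number of copies. Exactly
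$x_i^*$ of these vectors come from the first part with an unchanged label, and
we call them \emph{pure}. The pure vectors form a basis of $\cA/\cA_\Omega$,
and the other basis vectors lie in $\cA_\Omega$.

Split the vectors of each label into $n$ equal groups, the first being the
pure one. Let $\theta_j$ be the automorphism of $\cA_B$ that exchanges groups
$1$ and $j$ for every label. It preserves $\cA_\gamma$ for each $\gamma\in B$,
and
\begin{equation}\label{eq:bij}
z\longmapsto(\theta_jz\bmod\cA_\Omega)_{j\in[n]}
\quad\text{is a bijection from $\cA_B$ to $(\cA/\cA_\Omega)^n$.}
\end{equation}
Put $\ell=nf_\eta/\eta$. Restricting \eqref{eq:bij} to one $\cA_\gamma$ and
using concavity gives $f_1\le n(f_{\eta+1}-f_\eta)\le\ell$. The protocol runs
as follows.
\begin{enumerate}
\item Let $L=\ell e/\lambda$. As in \cite{OK}, the databases merge $\lambda$
messages of class $\gamma$, say the first $\lambda$, into a super message
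$\mathbf X^{(\gamma)}\in\F_q^\ell$.

\item For $\gamma\in B$, the user fixes a surjection
$T_\gamma:\F_q^\ell\to\cA_\gamma$ and sets $T_{j,\gamma}=\theta_jT_\gamma$.

\item For $\gamma\in\Omega$, she fixes surjections
$T_{j,\gamma}:\F_q^\ell\to\cA_\gamma$ such that
$(z_\gamma)_{\gamma\in\Omega}\mapsto
(\sum_{\gamma\in\Omega}T_{j,\gamma}z_\gamma)_{j\in[n]}$ is a bijection onto
$\cA_\Omega^n$.

\item She draws independent uniform $\Pi_\gamma\in\mathrm{GL}_\ell(\F_q)$, as
in \cite{SJ2}, and sends $(T_{j,\gamma}\Pi_\gamma)_{\gamma\in[\Gamma]}$ to
database $j$.

\item Database $j$ returns
$A_j=\sum_\gamma T_{j,\gamma}\Pi_\gamma\mathbf X^{(\gamma)}\in\cA$.
\end{enumerate}

Step~3 is possible by Rado's theorem \cite{Rado}. It states that one can pick
$\ell$ vectors from each of several subspaces, all linearly independent, if
every $u$ of the subspaces span at least $u\ell$ dimensions. The subspaces
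$\cA_\gamma^n$, $\gamma\in\Omega$, satisfy this because $nf_u\ge u\ell$ for
$u\le\eta$. So the determinant of the map in Step~3 is a nonzero polynomial in
the entries of the $T_{j,\gamma}$. Since $f_1\le\ell$, so is an
$f_1\times f_1$ minor of each $T_{j,\gamma}$. The degrees do not depend on $q$,
so for large $q$ these polynomials can all be made nonzero at once.

\noindent\textbf{\textit{Privacy:}} For every $\Omega$, database $j$ sees
independent uniformly random surjections $\F_q^\ell\to\cA_\gamma$.

\noindent\textbf{\textit{Correctness:}} The undesired classes contribute
$\theta_jz$ to $A_j$, where
$z=\sum_{\gamma\in B}T_\gamma\Pi_\gamma\mathbf X^{(\gamma)}$. The user reduces
the answers modulo $\cA_\Omega$ and finds $z$ from \eqref{eq:bij}. She
subtracts $\theta_jz$ from $A_j$ and inverts the map of Step~3.

\noindent\textbf{\textit{Calculation of the achievable rate:}} We have
$\dim\cA/\cA_\Omega=P_{x^*}(m)$ and
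$\dim\cA=\dim\cA_B+P_{x^*}(\eta)=nP_{x^*}(m)+P_{x^*}(\eta)$. The rate is
therefore $\eta\ell/(n\dim\cA)=f_\eta/\dim\cA=\Rt^*$.

\begin{example}
Let $\Gamma=8$ and $\eta=3$, so that $m=5$ and $h=3$. Up to scaling,
$x^*=(3n+6,\,3(n-1),\,(n-1)^2)$, which gives the rate in
Example~\ref{ex:intro}. For $n=2$ this is $(12,3,1)$. The first part of $\cA$
has dimension $96+84+56=236$, and $\bigwedge^3\F_q^5$ adds $10$. In $\cA_B$,
labels of size $1$, $2$, and $3$ occur $12+9+3$, $3+3$, and $1+1$ times. Each
answer thus reveals half of the $200$ interference symbols, and the rate is
$146/246$. Tripling $x^*$ makes $\ell$ an integer.
\end{example}

\subsection{Proof of Corollary~\ref{cor:compare}}

\begin{proof}
The expansion of $\overline\Rt$ is immediate, since
$\binom{\eta-1}r/\binom\eta r=1-r/\eta$.

With $x_h^*=1$, \eqref{eq:rec} gives $x_i^*=O(1/n)$ for $i<h$. Therefore
\[
\frac{P_{x^*}(k\eta)}{P_{x^*}(m)}
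=\frac{\binom{m-r}{h}}{\binom mh}+O(1/n)
=\frac{\binom{\eta-1}{r}}{\binom mr}+O(1/n).
\]
The expansion of $\Clin$ now follows from Theorem~\ref{thm:main},
\eqref{eq:star}, and $\Rt^*=1-\frac1n+\frac{\rho}{n(n+\rho)}$.

For a protocol of sum type, $\dim V_j^S$ counts the nonzero answer symbols
that involve only classes in $S$. Hence $d_u=P_z(u)$ for a nonnegative
sequence $z$. By \eqref{eq:rate} we may assume $\tau>0$. Then \eqref{eq:chain}
gives $n^k\tau\le d_{\Gamma-r}$ and $d_m\le d_\Gamma/n$. The terms of
$P_z(\Gamma-r)$ with $i\le m$ total $O(d_m)$. For $i>m$ we have
$\binom{\Gamma-r}{i}/\binom\Gamma i\le\binom{\eta-1}r/\binom\Gamma r$. So
$n^k\tau/d_\Gamma\le\binom{\eta-1}r/\binom\Gamma r+O(1/n)$, and
\eqref{eq:rate} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every pair $(\Gamma,\eta)$ left open in \cite{OK,BU}, we have found the
linear capacity for all but finitely many $n$. Two questions remain. One is
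the linear capacity for small $n$, where Remark~\ref{rem:small} shows that the
answer can differ from $\Rt^*$. The other is whether nonlinear protocols can
exceed $\Rt^*$ for large $n$. Our converse uses intersections of subspaces and
does not apply to them.

\appendices

\section{Proof of Lemma~\ref{lem:protocol}}\label{app:protocol}

\begin{proof}
Run the protocol with a uniformly random demand $\Omega$, with complement $B$,
and let $j$ be uniform on $[n]$. By privacy, $V_j$ is independent of $\Omega$.
So the means defining $d_u$, $y_i$, and $\phi_i$ may be computed with the true
demand in the role of $\Omega$.

Let $\pr$ delete from a form all terms that belong to classes in $\Omega$. Put
$I_j=\pr V_j$ and $I=\sum_jI_j$. Let $\kappa$ be the dimension of the kernel
of the addition map $\bigoplus_jV_j^B\to I$, and let
\[
\sigma=\mathbb E\,[\,\kappa+\dim I/I_j\,].
\]

By correctness, $\dim\sum_jV_j\ge\eta\lambda L+\dim I$. The kernel of
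$\bigoplus_jV_j\to\sum_jV_j$ has dimension at least $\kappa$, and
$\dim I_j=\dim V_j-\dim V_j^\Omega$. Taking expectations gives
$nd_\Gamma\ge\eta\lambda L+d_\Gamma-d_\eta+\sigma$, which is \eqref{eq:rate}.

For $S\subseteq B$ we have $V_j^S\subseteq I^S$ and
$I_j^S\cong V_j^{\Omega\cup S}/V_j^\Omega$. Moreover, $I^S/I_j^S$ embeds in
$I/I_j$. Hence
\[
\sum_{j'}\dim V_{j'}^S\le\kappa+\dim I^S
\le\kappa+\dim I/I_j+\dim V_j^{\Omega\cup S}-\dim V_j^\Omega .
\]
Averaging over the $u$-sets $S\subseteq B$ gives \eqref{eq:chain}.

Finally, write $\Phi_i(V)$ and $N_i(V)$ for the spaces \eqref{eq:defs} formed
from $V$. The map $\pr$ preserves sums and intersections of those subspaces of
$V_j$ that contain $V_j^\Omega$. So $\Phi_i(I_j)=\pr\Phi_i(V_j)$, and this
space has dimension $\dim\Phi_i(V_j)-\dim V_j^\Omega$. Since $\pr$ fixes
$V_j^B$, we get $N_i(V_j)\subseteq\Phi_i(I_j)\subseteq\Phi_i(I)$. Also,
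$\Phi_i$ is an intersection of at most $2^\Gamma$ sums of at most $2^\Gamma$
terms each. Therefore
\[
\sum_{j'}\dim N_i(V_{j'})\le\kappa+\dim\Phi_i(I)
\le\kappa+4^\Gamma\dim I/I_j+\dim\Phi_i(V_j)-\dim V_j^\Omega .
\]
Taking expectations and using $d_\eta\ge\tau$ gives \eqref{eq:host}.
\end{proof}

\section{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}

The idea is to move a set of classes toward $\Omega$ one element at a time,
and to count how often a form has to keep an element.

\begin{proof}
\textit{Step 1: A decomposition.} Fix $\Omega$ and put $N=N_{h-1}$. For
$1\le i<h$ we have $N_{i-1}=\bigcap_{|G|=i}(N\cap K_G)$. So we can choose
linear functionals on $N$ that restrict to a basis of $(N_i/N_{i-1})^*$, each
vanishing on $N\cap K_G$ for some $i$-set $G$. Call that $G$ the type of the
functional. Over all $i$, these functionals form a basis of $N^*$. Grouping
the dual basis by type gives subspaces $Z_G$ such that
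\begin{equation}\label{eq:decomp}
N_i=\bigoplus_{1\le|G|\le i}Z_G\quad(i<h),\qquad
\text{every vector of $N\cap K_G$ has zero component in $Z_G$.}
\end{equation}

\textit{Step 2: The recursion.} A \emph{state} is a list
$\pi=(b_1,\dots,b_u;a_1,\dots,a_\eta)$ of distinct classes. Its \emph{current
set} is $X=\{b_1,\dots,b_u\}$. We may \emph{keep} $b_1$ or \emph{swap it out},
which gives the states
\[
\pi'=(b_2,\dots,b_u,b_1;\,a_1,\dots,a_\eta),\qquad
\pi''=(b_2,\dots,b_u,a_1;\,a_2,\dots,a_\eta,b_1).
\]
Both operations are bijections on the set of states. For $G\subseteq X$ write
$\partial_G(X)=\sum_{c\in G}V^{X-c}$.

For $-1\le i<h$ and $0\le s\le u$, we define subspaces
$F_i^s(\pi)\subseteq V^X$. Put $F_{-1}^s=0$, put $F_i^0=V^X$ for $i\ge0$, and
put
\begin{equation}\label{eq:F}
F_i^s(\pi)=F_{i-1}^{s-1}(\pi')+\bigl(F_i^{s-1}(\pi'')\cap V^{X-b_1}\bigr),
\end{equation}
with one exception:
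\begin{equation}\label{eq:exc}
F_{h-1}^h(\pi)=V^X\cap\partial_G(X+a_1),\qquad G=\{b_1,\dots,b_h\}.
\end{equation}
Induction shows that $F_i^s=V^X$ for $s\le i$, and that for $s=i+1$ the right
side of \eqref{eq:F} is $\partial_{\{b_1,\dots,b_s\}}(X)$. So in the
exceptional case, the left side of \eqref{eq:F} still contains the right side.

\textit{Step 3: Locating $F_i^u$.} Let $\Omega=\{a_1,\dots,a_\eta\}$ and let
$B$ be its complement. We claim that
\begin{equation}\label{eq:where}
F_i^u(\pi)\subseteq N_i,\qquad
F_i^u(\pi)\subseteq K_{\{c\}}\quad\text{for all }c\in B\setminus X .
\end{equation}
Unfold \eqref{eq:F} into a binary tree. A branch keeps or swaps out
$b_1,b_2,\dots$ in turn, and it reaches the zero space as soon as it has kept
$i+1$ elements. Stop every other branch at the first node of one of the
following kinds, where $X'$ denotes the current set of the node.
\begin{itemize}
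\item There have been $\eta$ swaps. Then $\Omega\subseteq X'$ and
$|X'\setminus\Omega|=u-\eta<h$.
\item All $u$ steps have been made, with fewer than $\eta$ swaps. Then
$X'\setminus\Omega$ consists of the at most $i$ kept elements.
\item The node is given by \eqref{eq:exc}. Then there have been $u-h<\eta$
swaps and no other steps. At this node $G=X'\setminus\Omega$, and the element
added to $X'$ in \eqref{eq:exc} lies in $\Omega$.
\end{itemize}
In each case, the space at the node lies in a sum of spaces $V^{\Omega\cup S}$
in which $S\subseteq X$, $|S|<h$, and $S$ contains no element swapped out on
that branch. The space at an earlier node lies in the sum of the spaces at the
stopping nodes below it. This proves the second part of \eqref{eq:where}, and
the first part for $i=h-1$. It also proves the following:
\begin{equation}\label{eq:early}
\text{the space reached by swapping out $b$ in one of the first $\eta$ swaps
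lies in $K_{\{b\}}$.}
\end{equation}

Now let $i<h-1$, so that \eqref{eq:exc} does not occur. Let $G\subseteq B$
have size $i+1$. We must show that $F_i^u(\pi)\subseteq K_G$. By the second
part of \eqref{eq:where} we may assume $G\subseteq X$. A branch that keeps all
of $G$ reaches the zero space. Follow every other branch until it first swaps
out some $b\in G$, from a current set $X'$. Then $F_i^u(\pi)$ lies in the sum
of the second terms of \eqref{eq:F} at these steps.

If such a swap is among the first $\eta$, its term lies in $K_{\{b\}}$ by
\eqref{eq:early}. If it is a later swap, then $\Omega\subseteq X'$, and the
term lies in $V^{X'-b}\subseteq K_{\{b\}}$. Since $K_{\{b\}}\subseteq K_G$,
this proves \eqref{eq:where}.

\textit{Step 4: Counting.} Take $\pi$ uniformly at random. Let $\nu_i^s$ be
the mean dimension of $F_i^s(\pi)$, and let $\alpha_i^s$ be the mean dimension
of its image in $V^X/V^{X-b_u}$. For $i\ge0$ and $s\ge1$, \eqref{eq:F} gives
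\begin{equation}\label{eq:point}
\dim F_i^s(\pi)\ge
\dim\frac{F_{i-1}^{s-1}(\pi')+V^{X-b_1}}{V^{X-b_1}}
+\dim\bigl(F_i^{s-1}(\pi'')\cap V^{X-b_1}\bigr).
\end{equation}
Both $\pi'$ and $\pi''$ are uniform, and in both the first $u-1$ entries form
the set $X-b_1$. Hence
$\nu_i^s\ge\alpha_{i-1}^{s-1}+\nu_i^{s-1}-\alpha_i^{s-1}$. Summing over
$0\le i<h$ and $1\le s\le u$, we obtain
\begin{equation}\label{eq:tele}
\sum_{i=0}^{h-1}\nu_i^u\ \ge\ hd_u-\sum_{s=0}^{u-1}\alpha_{h-1}^s
\ \ge\ hd_u-u(d_u-d_{u-1}).
\end{equation}

On the other hand, \eqref{eq:where} and \eqref{eq:decomp} place $F_i^u(\pi)$
in the sum of the $Z_G$ with $G\subseteq X$ and $|G|\le i$. Given $\Omega$,
the set $X$ is a uniform $u$-subset of $B$. So
$\nu_i^u\le\sum_{l\le i}\binom ul x_l$, and
\begin{equation}\label{eq:upper}
\sum_{i=0}^{h-1}\nu_i^u\le\sum_{l=1}^h(h-l)\binom ul x_l
=hP_x(u)-u\bigl(P_x(u)-P_x(u-1)\bigr).
\end{equation}
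The right side of \eqref{eq:upper} exceeds that of \eqref{eq:tele} by
$u\eps_{u-1}-(u-h)\eps_u$. This quantity is therefore nonnegative.
\end{proof}

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Fix $V$. All implied constants below depend only on $\Gamma$. Write
$U\lesssim U'$ if $\dim(U+U')/U'=O(\eps)$, and $U\approx U'$ if
$U\lesssim U'\lesssim U$. The relation $\lesssim$ is transitive and is
preserved by sums, intersections, and linear maps, because the errors at most
add. We use these rules a number of times bounded in terms of $\Gamma$.

Every mean is taken over at most $\Gamma!$ cases. So a nonnegative quantity
with mean $O(\eps)$ is $O(\eps)$ in every case. In particular, if
$U\lesssim U'$ in every case and the mean of $\dim U'-\dim U$ is at most
$O(\eps)$, then $U\approx U'$ in every case.

Call subspaces \emph{almost independent} if the dimension of their sum is
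within $O(\eps)$ of the sum of their dimensions. For such a family, counting
dimensions shows that the intersection of two partial sums is $\approx$ the
sum of their common terms.

For an $m$-set $X$, we write $N(X)$, $J(X)$, $K_G$, and $Z_G$ for the spaces
$N_{h-1}$, $\Phi_{h-1}$, $K_G$, and $Z_G$ attached to
$\Omega=[\Gamma]\setminus X$. Thus
$J(X)=\sum_{S\subseteq X,\,|S|<h}V^{\Omega\cup S}$ and $N(X)=V^X\cap J(X)$. We
drop the argument $X$ when it is clear. In this appendix, $G$ and $G'$ always
denote $h$-sets.

\begin{proof}
\textit{Step 1: Near equality in Appendix~\ref{app:shadow}.} Take $u=m$. The
right sides of \eqref{eq:upper} and \eqref{eq:tele} then differ by $m\eps$. So
every inequality used between them is tight up to $O(\eps)$, in every state.
In particular,
\begin{equation}\label{eq:tight}
F_{h-1}^m(\pi)\approx N,\qquad V^X\approx V^{X-b_m}+F_{h-1}^{m-1}(\pi).
\end{equation}
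Tightness of \eqref{eq:point} at $(i,s)=(h-1,h)$ shows that \eqref{eq:F} holds
there up to $\approx$. In other words,
\begin{equation}\label{eq:survive}
V^X\cap\partial_G(X+a)\approx\partial_G(X)\qquad(G\subseteq X,\ a\notin X).
\end{equation}
Tightness of \eqref{eq:point} at $(h-1,m)$ gives
$N\cap V^{X-b_1}\approx F_{h-1}^{m-1}(\pi'')\cap V^{X-b_1}$. By
\eqref{eq:early},
\begin{equation}\label{eq:Kb}
N\cap V^{X-b}\lesssim K_{\{b\}}\qquad(b\in X).
\end{equation}

We next show, by induction on $s$, that $F_i^s(\pi)\lesssim\partial_G(X)$
whenever $G\subseteq X$ contains more than $i$ of $b_1,\dots,b_s$. The case
$i=-1$ is trivial. The first term of \eqref{eq:F} is covered by the induction
hypothesis. If $b_1\in G$, the second term lies in
$V^{X-b_1}\subseteq\partial_G(X)$. If $b_1\notin G$, it is
$\lesssim V^X\cap\partial_G(X-b_1+a_1)$, and \eqref{eq:survive} applies.
Combining this with \eqref{eq:tight}, we get
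\begin{equation}\label{eq:two}
N\lesssim N':=\bigcap_{G\subseteq X}\partial_G(X),\qquad
V^X\approx V^{X-b}+\bigcap_{G\subseteq X-b}\partial_G(X)\quad(b\in X).
\end{equation}

\textit{Step 2: The quotient $V^X/N$.} We claim that the injection
\begin{equation}\label{eq:onto}
V^X/N'\longrightarrow\bigoplus_{G\subseteq X}V^X/\partial_G(X)
\end{equation}
has a cokernel of dimension $O(\eps)$. The dual of the cokernel is the space
$\Xi$ of tuples $(\xi_G)$ of functionals on $V^X$ such that $\xi_G$ vanishes
on $\partial_G(X)$ and $\sum_G\xi_G=0$.

Let $e_b$ set to zero the entries with $b\notin G$. For $(\xi_G)\in\Xi$, the
functional $\sum_{G\ni b}\xi_G=-\sum_{G\not\ni b}\xi_G$ vanishes on $V^{X-b}$
and on $\bigcap_{G\subseteq X-b}\partial_G(X)$. By \eqref{eq:two}, it ranges
over a space of dimension $O(\eps)$. Thus $e_b\Xi\lesssim\Xi$. The product of
the $e_b$ over $b\in G$ retains only the entry $\xi_G$, and $\Xi$ contains no
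tuple with exactly one nonzero entry. So each entry ranges over a space of
dimension $O(\eps)$, which proves the claim.

Let $\beta$ be the mean of $\dim V^X/\partial_G(X)$ over all $G\subseteq X$.
We show that $x_h\le\beta$. Given a state, put
$\Omega_l=\{b_1,\dots,b_l,a_{l+1},\dots,a_\eta\}$ for $0\le l\le\eta$, and
\[
J_l=\sum_{S\subseteq\{b_{l+1},\dots,b_m\},\ |S|=h-1}V^{\Omega_l\cup S}.
\]
Then $J_0=J(X)$ and $J_\eta=V^X$. For $l\ge1$ and each $S$ in this sum,
$\partial_{S+b_l}(\Omega_l\cup S)\subseteq J_{l-1}$. So
$\dim(J_l+J_{l-1})/J_{l-1}$ has mean at most $\binom{m-l}{h-1}\beta$. Since
$\sum_{l=1}^\eta\binom{m-l}{h-1}=\binom mh$, the mean of $\dim V^X/N$ is at
most $\binom mh\beta$. This says $x_h\le\beta$.

By the claim, $\dim V^X/N'$ has mean $\binom mh\beta-O(\eps)$. Together with
$N\lesssim N'$, this forces
\begin{equation}\label{eq:top}
N\approx N',\qquad\beta=x_h+O(\eps).
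\end{equation}
Finally, intersect the second relation in \eqref{eq:two} with
$\bigcap_{G\ni b}\partial_G(X)$, which contains $V^{X-b}$. The modular law
gives
\begin{equation}\label{eq:mod}
\bigcap_{b\in G\subseteq X}\partial_G(X)\approx V^{X-b}+N' .
\end{equation}

\textit{Step 3: The space $N$.} By \eqref{eq:onto}--\eqref{eq:mod}, the mean
of $\dim V^X/(V^{X-b}+N)$ is $\binom{m-1}{h-1}x_h+O(\eps)$. The mean of
$\dim V^X/V^{X-b}$ is $\sum_{l\le h}\binom{m-1}{l-1}x_l+\eps$. Hence
$\dim N/(N\cap V^{X-b})$ has mean $\sum_{l<h}\binom{m-1}{l-1}x_l+O(\eps)$. Up
to $O(\eps)$, this is also the mean of $\sum_{S\ni b}\dim Z_S$.

By \eqref{eq:Kb} and \eqref{eq:decomp},
$N\cap V^{X-b}\lesssim\bigoplus_{S\not\ni b}Z_S$. The means agree up to
$O(\eps)$, so these two spaces are $\approx$. If $S\subseteq X$ and $|S|<h$,
then $V^S\subseteq N$. Intersecting over $b\in X\setminus S$ therefore gives
\begin{equation}\label{eq:low}
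V^S\approx\bigoplus_{S'\subseteq S}Z_{S'} .
\end{equation}

For each $S\subseteq[\Gamma]$ with $1\le|S|<h$, choose a complement $Y_S$ of
$\sum_{c\in S}V^{S-c}$ in $V^S$, and put $Y=\sum_SY_S$. These spaces do not
depend on $X$. By \eqref{eq:low}, $\dim Y_S=\dim Z_S+O(\eps)$ for every
$X\supseteq S$. So $\dim Y_S$ has mean $x_l+O(\eps)$ over the $l$-sets.
Moreover,
\begin{equation}\label{eq:Y}
N(X)\approx\sum_{S\subseteq X}Y_S,\qquad Y\subseteq J(X),\qquad
Y\cap V^X\subseteq N(X).
\end{equation}

The $Y_S$ are almost independent. To see this, take any $X\supseteq S$. By
\eqref{eq:low} and \eqref{eq:decomp},
$V^S\cap K_S\lesssim\sum_{c\in S}V^{S-c}$, so $Y_S\cap K_S\approx0$. But $K_S$
contains $Y_{S'}$ for every $S'\not\supseteq S$. It remains to add the spaces
$Y_S$ in order of increasing $|S|$.

\textit{Step 4: Comparing different sets $X$.} For $G\subseteq X$ let
\[
\Lambda_G(X)=\bigcap_{G'\subseteq X,\ G'\ne G}\partial_{G'}(X).
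\]
This is the preimage in $V^X$ of the summand $G$ in \eqref{eq:onto}. By
Step~2,
\begin{equation}\label{eq:span}
V^X\approx\sum_{G\subseteq X}\Lambda_G(X),\qquad
\dim\Lambda_G(X)/N'\le\dim V^X/\partial_G(X).
\end{equation}
Let $X'=X-b+a$ be another $m$-set, with $b\notin G$. We claim that
\begin{equation}\label{eq:move}
\Lambda_G(X)\lesssim\Lambda_G(X')+N(X).
\end{equation}
By \eqref{eq:mod} and the modular law, $\Lambda_G(X)\approx N'+U$, where
$U=\Lambda_G(X)\cap V^{X-b}$. Let $G'\subseteq X'$ with $G'\ne G$. If
$a\in G'$, then $U\subseteq V^{X'-a}\subseteq\partial_{G'}(X')$. If
$a\notin G'$, then
$U\subseteq V^{X'}\cap\partial_{G'}(X'+b)\approx\partial_{G'}(X')$ by
\eqref{eq:survive}. So $U\lesssim\Lambda_G(X')$, which proves \eqref{eq:move}.

Any two $m$-sets containing $G$ are linked by such exchanges. By
\eqref{eq:move} and \eqref{eq:Y}, the image $\overline\Lambda_G$ of
$\Lambda_G(X)$ in $V/Y$ is therefore the same, up to $\approx$, for all
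$X\supseteq G$. We fix one representative for each $G$. By \eqref{eq:span} and
\eqref{eq:top}, its mean dimension is at most $x_h+O(\eps)$.

The $\overline\Lambda_G$ are almost independent. To see this, fix
$G\subseteq X$ and let $G'\ne G$. If $G'\subseteq X$, then
$\Lambda_{G'}(X)\subseteq\partial_G(X)$. Otherwise $|G'\cap X|<h$, so $G'$
lies in an $m$-set $X'\supseteq[\Gamma]\setminus X$, and
$\Lambda_{G'}(X')\subseteq V^{X'}\subseteq J(X)$. Hence
$\sum_{G'\ne G}\overline\Lambda_{G'}\lesssim(\partial_G(X)+J(X))/Y$. On the
other hand,
\[
\Lambda_G(X)\cap\bigl(\partial_G(X)+J(X)\bigr)
=\Lambda_G(X)\cap\bigl(\partial_G(X)+N\bigr)\approx N'\lesssim Y .
\]
So $\overline\Lambda_G$ meets the sum of the others in dimension $O(\eps)$.

\textit{Step 5: The dimension of $\Phi_i$.} Fix $\Omega$, its complement $B$,
and a set $E\subseteq B$ of size $i+1$. Put $Y'=\sum_{S\not\supseteq E}Y_S$.
By its definition, $K_E$ lies in the sum of the $V^X$ over the $m$-sets
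$X\not\supseteq E$. For each such $X$, \eqref{eq:Y} gives $N(X)\lesssim Y'$.

For $G\not\supseteq E$, consider the $m$-sets that contain $G$ but do not
contain $E$. Their complements are the $\eta$-subsets of $[\Gamma]\setminus G$
that meet $E$. Any one of these can be turned into any other by single
exchanges within the family: first bring in an element of $E$ that belongs to
the target, then bring in the rest of the target.

Choose one such $m$-set $X_G$ for each $G\not\supseteq E$. By \eqref{eq:span}
and repeated use of \eqref{eq:move},
\[
K_E\lesssim Y'+\sum_{G\not\supseteq E}\Lambda_G(X_G).
\]
The spaces $\Lambda_G(X_G)$ are almost independent modulo $Y$, and each meets
$Y$ inside $N(X_G)\lesssim Y'$. Hence
\[
K_E\cap Y\lesssim\sum_{S\not\supseteq E}Y_S,\qquad
(K_E+Y)/Y\lesssim\sum_{G\not\supseteq E}\overline\Lambda_G .
\]
Now intersect over all $E$, using the almost independence of both families. We
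get
\[
\dim\Phi_i=\dim(\Phi_i\cap Y)+\dim\frac{\Phi_i+Y}{Y}
\le\sum_{|S\cap B|\le i}\dim Y_S
+\sum_{|G\cap B|\le i}\dim\overline\Lambda_G+O(\eps).
\]
The spaces $Y_S$ and $\overline\Lambda_G$ do not depend on $\Omega$. Averaging
over $\Omega$ and using the means found in Steps~3 and~4 gives
$\phi_i\le\Psi_i(x)+O(\eps)$.
\end{proof}

\end{document}
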